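\documentclass[12pt, oneside, leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,scale={0.7,0.8}]{geometry}
\usepackage{enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{prob}{Problem}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\setenumerate{label={(\arabic*)},nolistsep}

\begin{document}
\baselineskip=16pt
\title{Hazard rate ordering of the moment estimator\\ of the gamma shape parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every sample size $n\geq2$, the moment estimator of the shape of a gamma
distribution with unknown scale is shown to increase in the hazard rate order
over the whole range of shapes. The reversed hazard rate order, and with it the
likelihood ratio order, fails for every $n\geq3$ if the smaller shape is small
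enough, and for every pair of distinct shapes if $n$ is large enough.
Applications to screened samples and to homozygosity under symmetric
overdominant selection are given.
\end{abstract}

\section{Introduction and preliminaries}

The gamma distribution is a standard model for positive data, and matching two
moments is the simplest way to fit it. Let $X_1,\dots,X_n$, $n\geq2$, be
independent observations with density
$$
f(x;\alpha,\lambda)=\frac{x^{\alpha-1}e^{-x/\lambda}}{\Gamma(\alpha)\lambda^\alpha},
\quad x>0,
$$
where both $\alpha>0$ and $\lambda>0$ are unknown. The method of moments
estimates the shape by
$$
\hat\alpha=\frac{\bar X^2}{S^2},\qquad
\bar X=\frac1n\sum_{i=1}^nX_i,\quad S^2=\frac1n\sum_{i=1}^n(X_i-\bar X)^2 .
$$
The distribution of $\hat\alpha$ does not depend on $\lambda$.

Write $\hat\alpha_1$ and $\hat\alpha_2$ for this estimator computed from samples
of size $n$ with shapes $\alpha_1<\alpha_2$. We ask in how strong a sense
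$\hat\alpha_2$ exceeds $\hat\alpha_1$. Questions of this kind were studied by
Balakrishnan and Mi \cite{bm} for maximum likelihood estimators and by Nowak
\cite{nowak1,nowak2} for moment estimators. Let $X$ and $Y$ have distribution
functions $F,G$ and densities $f,g$ with a common support. The likelihood ratio,
hazard rate and reversed hazard rate orders, written
$X\leq_{\textup{lr}}Y$, $X\leq_{\textup{hr}}Y$ and $X\leq_{\textup{rh}}Y$,
require respectively that
$$
g/f,\qquad (1-G)/(1-F),\qquad G/F
$$
be increasing. The first order implies the other two, and each of these implies
the usual stochastic order $\leq_{\textup{st}}$; see Shaked and Shanthikumar
\cite{ss}. The words increasing and decreasing are used in the weak sense.

The starting point is a result of Nowak (see \cite[Theorem 1]{nowak1}).

\begin{thm}\label{thm_st}
If $n\geq2$ and $0<\alpha_1<\alpha_2$, then
$\hat\alpha_1\leq_{\textup{st}}\hat\alpha_2$.
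\end{thm}

In \cite{nowak1} this is strengthened for $n=2$ to the likelihood ratio order,
and the dispersive and star orders are obtained as well. For $n=3$ the same paper
disproves the star order and gives numerical evidence against the dispersive
order. Later work has extended Theorem~\ref{thm_st} to other populations and
statistics. Arendarczyk, Kozubowski and Panorska \cite{akp} treat arbitrary star
ordered populations, and Lando, Arab and Oliveira \cite{lao} treat general
inequality indices. These results rest on a quantile coupling, which goes back to
Marshall, Olkin and Proschan \cite{mop}, and their conclusion is again the order
$\leq_{\textup{st}}$. Integral and series representations of the exact
distribution were found by Royen \cite{royen}.

We prove that $\hat\alpha_1\leq_{\textup{hr}}\hat\alpha_2$ for all $n\geq2$ and
all $0<\alpha_1<\alpha_2$ (Theorem~\ref{thm_hr}). To our knowledge this is new
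for every $n\geq3$. The usual closure theorems for the hazard rate order concern
independent summands with increasing hazard rates. Here the statistic is
self-normalized, and for $\alpha<1$ the observations have a decreasing hazard
rate. We also show that for no pair $\alpha_1<\alpha_2$ does
$\leq_{\textup{rh}}$ or $\leq_{\textup{lr}}$ hold at all sample sizes
(Theorem~\ref{thm_rh}). Thus, for any two shapes, exactly two of the four orders
are preserved for every $n$, namely $\leq_{\textup{hr}}$ and
$\leq_{\textup{st}}$.

It is convenient to work on the simplex
$\Delta_n=\{u\in(0,1)^n:\sum_iu_i=1\}$. In every dimension put
$$
Q(u)=\sum_iu_i^2,\qquad H(u)=-\sum_i\log u_i .
$$
The vector $U=(X_1,\dots,X_n)/\sum_iX_i$ has the symmetric Dirichlet distribution
$\mathcal D_n(\alpha)$, whose density is proportional to $e^{-(\alpha-1)H(u)}$.
Moreover,
\begin{equation}\label{green}
1/\hat\alpha=nQ(U)-1 .
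\end{equation}
The variable $Q(U)$ is Greenwood's statistic. It has a continuous distribution
with support $[1/n,1]$. We omit the argument $U$ when no confusion can arise,
and $E[Z;A]$ stands for $E[Z\mathbf 1_A]$.

We need two auxiliary facts. The first is the classical size-biased deletion
property of the Dirichlet distribution (see, for example, Pitman \cite{pitman}).
For $u\in\Delta_n$, $n\geq3$, let
$u^{(i)}=(u_j/(1-u_i))_{j\neq i}\in\Delta_{n-1}$. The beta distribution is
denoted by $\mathcal B(\cdot,\cdot)$.

\begin{lem}\label{lem_bias}
Let $n\geq3$ and $U\sim\mathcal D_n(\alpha)$. Let
$B\sim\mathcal B(\alpha+1,(n-1)\alpha)$ and $V\sim\mathcal D_{n-1}(\alpha)$ be
independent, and put $Q^*=B^2+(1-B)^2Q(V)$. Then
$$
E\sum_{i=1}^nU_i\,h\big(U_i,U^{(i)},Q(U)\big)=E\,h(B,V,Q^*)
$$
whenever $h(B,V,Q^*)$ is nonnegative or integrable.
\end{lem}

\begin{proof}
We have $Q(u)=u_i^2+(1-u_i)^2Q(u^{(i)})$. For each $i$ the variables
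$U_i\sim\mathcal B(\alpha,(n-1)\alpha)$ and
$U^{(i)}\sim\mathcal D_{n-1}(\alpha)$ are independent. The density of $U_i$ at
$x$, multiplied by $nx$, is the density of $B$.
\end{proof}

In particular $Q(U)$ and $Q^*$ have the same distribution. In other words, adding
an independent exponential variable of mean $\lambda$ to one observation leaves
the distribution of $\hat\alpha$ unchanged. For $n=2$ this is the identity of
\cite[Corollary 1]{nowak1}, and it suggested the induction used below.

The second fact is a form of the weighting argument of Cap\'era\`a \cite{cap};
see also Joag-Dev, Kochar and Proschan \cite{jkp}.

\begin{lem}\label{lem_weight}
Let $T$ have a continuous distribution with support $[a,b]$, let $Z$ be
integrable, and suppose that $E(Z\mid T\leq t)$ is increasing in $t\in(a,b]$.
If $k$ and $w$ are bounded, nonnegative and decreasing on $[a,b]$, and
$E[k(T)w(T)]>0$, then
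$$
\frac{E[Zk(T)w(T)]}{E[k(T)w(T)]}\leq\frac{E[Zk(T)]}{E[k(T)]}.
$$
\end{lem}

\begin{proof}
Outside a countable set, $k$ and $w$ are positive mixtures of the indicators of
the intervals $[a,t]$, $a<t\leq b$. After the denominators are cleared, the
assertion is linear in $w$. It is therefore enough to take
$w=\mathbf 1_{[a,t]}$, in which case it reads
\begin{equation}\label{cross}
E[Zk(T);T\leq t]\,E[k(T);T>t]\leq E[Zk(T);T>t]\,E[k(T);T\leq t].
\end{equation}
Subtracting a constant from $Z$, we may assume that $E(Z\mid T\leq t)=0$.
The hypothesis then gives, for every $x$,
$$
E[Z;T\leq x,\,T\leq t]\leq0\leq E[Z;T\leq x,\,T>t].
$$
Mixing over $x$ we get $E[Zk(T);T\leq t]\leq0\leq E[Zk(T);T>t]$, and
\eqref{cross} follows.
\end{proof}

\section{Results}

Our main result is the following.

\begin{thm}\label{thm_hr}
Let $n\geq2$ and $0<\alpha_1<\alpha_2$. Then the function
$$
t\longmapsto\frac{P(\hat\alpha_2>t)}{P(\hat\alpha_1>t)}
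$$
is strictly increasing on $[1/(n-1),\infty)$. In particular,
$\hat\alpha_1\leq_{\textup{hr}}\hat\alpha_2$.
\end{thm}

Differentiation in $\alpha$ will reduce the theorem to the monotonicity of
$E(H\mid Q\leq q)$ in $q$, for one fixed shape. We prove this by induction on
$n$, with $H$ replaced by a family of functions which the inductive step
reproduces. We begin by showing that the passage from $Q(V)$ to $Q^*$ is totally
positive of order two. Size-biasing matters here: it raises the first beta
parameter above one, however small $\alpha$ is.

\begin{lem}\label{lem_tp}
Let $B\sim\mathcal B(\alpha+1,\beta)$, where $\alpha,\beta>0$, and let
$$
K(q,\tau)=P\big(B^2+(1-B)^2\tau\leq q\big),\qquad 0<q<1,\ \tau>0 .
$$
If $q<q'$, then $K(q,\tau)/K(q',\tau)$ is decreasing in $\tau$, with the
convention $0/0=0$.
\end{lem}

\begin{proof}
Put $Y=1/(1-B)$. The density $g$ of $\log Y$ is proportional to
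$(1-e^{-x})^\alpha e^{-\beta x}$ for $x>0$ and vanishes for $x\leq0$. It is
continuous and log-concave on the real line. Introduce the variables
$$
a=-\log(1-q),\quad b=\log(1+\tau),\quad c=\frac{a+b}2,\quad d=\frac{a-b}2 .
$$
The event defining $K$ is $(1-q)Y+(1+\tau)/Y\leq2$, that is,
$\cosh(\log Y-c)\leq e^d$. Hence $K=0$ for $b\geq a$, while for $0<b<a$
$$
\log K=L(c,r(d)),\qquad L(c,r)=\log\int_{c-r}^{c+r}g(x)\,dx,\qquad
r(d)=\operatorname{arcosh}e^d .
$$
On the region $0<b<a$ the function $\log K$ is continuously differentiable. It
is smooth except where $c=r$, that is, where $\tau=q$. Off this curve,
\begin{equation}\label{mixed}
4\frac{\partial^2\log K}{\partial a\,\partial b}
=\Big(\frac{\partial^2}{\partial c^2}-\frac{\partial^2}{\partial d^2}\Big)L(c,r(d))
=(L_{cc}-L_{rr})-(r'^2-1)L_{rr}-r''L_r .
\end{equation}
Direct differentiation gives
$$
L_{cc}-L_{rr}=\frac{4g(c+r)g(c-r)}{K^2}\geq0,\qquad
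r'=\coth r>1,\qquad r''=-\frac{r'}{\sinh^2r}<0,
$$
and clearly $L_r\geq0$. The function $g(x)\mathbf 1\{|x-c|\leq r\}$ is
log-concave in $(x,r)$. Marginals of log-concave functions are log-concave
(Pr\'ekopa \cite{prekopa}), so $L_{rr}\leq0$. Thus \eqref{mixed} is nonnegative.

It follows that, for each $a$, the continuous function
$\partial\log K/\partial a$ is increasing in $b\in(0,a)$. Integrating in the
first variable, we see that $\log K(q',\tau)-\log K(q,\tau)$ is increasing in
$\tau$ as long as $K(q,\tau)>0$. For all larger $\tau$ the ratio in the lemma is
zero.
\end{proof}

For $s,t>0$ let $\varphi_s(t)=\log(1+s/t)$. This function is concave in $s$, with
derivative $1/(s+t)$. Define
$$
\Phi_s(u)=\sum_j\varphi_s(u_j),\qquad
\Psi_s(u)=\sum_j(1-u_j)\varphi_s(u_j),
$$
and, for $n\geq3$,
$$
\Lambda_s(u)=\sum_iu_i\,\Phi_s(u^{(i)}).
$$
These functions are integrable under every Dirichlet distribution, because
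$0<\varphi_s(t)\leq\log(1+s)-\log t$ for $t\leq1$. Since
$1-u_j=\sum_{i\neq j}u_i$, we also have
\begin{equation}\label{psi}
\Psi_s(u)=\sum_iu_i\sum_{j\neq i}\varphi_s(u_j)
=\sum_iu_i\,\Phi_{s/(1-u_i)}(u^{(i)}).
\end{equation}
The inductive hypothesis will apply to the functions $\Lambda$, in which the
subscript of $\Phi$ is constant. The next lemma shows that replacing $u_i$ by $q$
in the subscript in \eqref{psi} causes an error of the right sign on both sides
of the level $Q=q$.

\begin{lem}\label{lem_error}
Let $n\geq3$, $\alpha>0$, $s>0$ and $1/n<q<1$. Put $z=s/(1-q)$ and
$R=\Psi_s-\Lambda_z$. Then
\begin{enumerate}
\item $R(u)\geq0$ for every $u\in\Delta_n$ with $Q(u)\geq q$;
\item $E[R(U);Q(U)\leq q]<0$ for $U\sim\mathcal D_n(\alpha)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Note that $s-z(1-u_i)=z(u_i-q)$. By concavity in the subscript,
$$
R(u)=\sum_j\sum_{i\neq j}u_i\big[\varphi_s(u_j)-\varphi_{z(1-u_i)}(u_j)\big]
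\geq z\sum_j\frac1{s+u_j}\sum_{i\neq j}u_i(u_i-q).
$$
Write $Q=Q(u)$. Since $Q\geq q$ and $\sum_iu_i(u_i-Q)=0$, the inner sum is at
least $u_j(Q-u_j)$. Using the same identity once more, we obtain
$$
R(u)\geq z\sum_ju_j(Q-u_j)\Big(\frac1{s+u_j}-\frac1{s+Q}\Big)
=\frac z{s+Q}\sum_j\frac{u_j(Q-u_j)^2}{s+u_j}\geq0 .
$$

(2) Take $B,V,Q^*$ as in Lemma~\ref{lem_bias}, and put $Y=1/(1-B)$ and
$C(v)=\sum_j1/(z+v_j)$. By \eqref{psi}, Lemma~\ref{lem_bias} and concavity,
\begin{equation}\label{tangent}
\begin{split}
E[R;Q\leq q]&=E[\Phi_{sY}(V)-\Phi_z(V);Q^*\leq q]\\
&\leq z\,E\big[((1-q)Y-1)\,C(V);Q^*\leq q\big].
\end{split}
\end{equation}
Condition on $V$ and let $A(y)=qy^2-(y-1)^2-Q(V)$. Then
$$
A(Y)=Y^2(q-Q^*),\qquad A'(y)=-2\big((1-q)y-1\big).
$$
The density $p$ of $Y$ is proportional to $(y-1)^\alpha y^{-n\alpha-1}$ on
$[1,\infty)$. It is absolutely continuous, $p(1)=0$, and
$$
Y^2\,\frac{p'(Y)}{p(Y)}=\frac{\alpha-(n\alpha+1)B}{B(1-B)} .
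$$
The positive part $A_+$ has compact support, so integration by parts gives
$$
2\int_1^\infty\big((1-q)y-1\big)\mathbf 1\{A(y)\geq0\}\,p(y)\,dy
=-\int_1^\infty(A_+)'\,p\,dy=\int_1^\infty A_+\,p'\,dy .
$$
Therefore the right side of \eqref{tangent} equals
$$
\frac z2\,E\Big[(q-Q^*)_+\,\frac{\alpha-(n\alpha+1)B}{B(1-B)}\,C(V)\Big].
$$
The variable in brackets is integrable, since $C$ is bounded, $E(1/B)<\infty$,
and $B\leq\sqrt q$ when $Q^*\leq q$. Applying Lemma~\ref{lem_bias} in the
opposite direction, we arrive at
\begin{equation}\label{symm}
E[R;Q\leq q]\leq\frac z2\,
E\Big[(q-Q)_+\sum_i\big(\alpha-(n\alpha+1)U_i\big)c_i(U)\Big],
\end{equation}
where
$$
c_i(u)=\frac{C(u^{(i)})}{1-u_i}=\sum_{j\neq i}\frac1{z(1-u_i)+u_j}.
$$
If $u_i\geq u_k$, then $c_i(u)\geq c_k(u)$. Indeed, the terms with $j\neq i,k$
can be compared one by one, and for the remaining pair we have
$z(1-u_i)+u_k\leq z(1-u_k)+u_i$. Chebyshev's sum inequality now yields
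$n\sum_iu_ic_i(u)\geq\sum_ic_i(u)$. Hence the sum in \eqref{symm} is at most
$-\sum_iU_ic_i(U)$, which is negative. As $P(Q<q)>0$, the proof is complete.
\end{proof}

We can now carry out the induction.

\begin{prop}\label{prop_main}
Let $n\geq2$, $\alpha>0$ and $U\sim\mathcal D_n(\alpha)$. Then
$E(H\mid Q\leq q)$ and, for every $s>0$, $E(\Phi_s\mid Q\leq q)$ are strictly
increasing in $q\in(1/n,1]$.
\end{prop}

\begin{proof}
For $n=2$ we have $u_1u_2=(1-Q)/2$, so both
$$
H=-\log(u_1u_2)\quad\textrm{and}\quad
\Phi_s=\log\Big(1+\frac{s+s^2}{u_1u_2}\Big)
$$
are strictly increasing functions of $Q$, and the assertion is clear.

Let $n\geq3$ and assume the assertion for $n-1$. Fix $s>0$ and $1/n<q<q'<1$, and
take $z$ and $R$ from Lemma~\ref{lem_error}. Let $K$ be the kernel of
Lemma~\ref{lem_tp} with $\beta=(n-1)\alpha$. By Lemma~\ref{lem_bias},
$$
E(\Lambda_z\mid Q\leq x)=\frac{E[\Phi_z(V)K(x,Q(V))]}{E[K(x,Q(V))]},
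\qquad 1/n<x<1 .
$$
Apply Lemma~\ref{lem_weight} with
$$
T=Q(V),\quad Z=\Phi_z(V),\quad k=K(q',\cdot),\quad w=K(q,\cdot)/K(q',\cdot).
$$
The condition on $Z$ is the inductive hypothesis, $k$ is decreasing by its
definition, and $w\leq1$ is decreasing by Lemma~\ref{lem_tp}. We get
$$
E(\Lambda_z\mid Q\leq q)\leq E(\Lambda_z\mid Q\leq q').
$$
Parts (2) and (1) of Lemma~\ref{lem_error} give, in this order,
$$
\frac{E[R;Q\leq q]}{P(Q\leq q)}<\frac{E[R;Q\leq q]}{P(Q\leq q')}
\leq\frac{E[R;Q\leq q']}{P(Q\leq q')} .
$$
Since $\Psi_s=\Lambda_z+R$, adding the last two displays shows that
\begin{equation}\label{psimon}
E(\Psi_s\mid Q\leq q)<E(\Psi_s\mid Q\leq q')\quad\textrm{for every } s>0 .
\end{equation}

It remains to remove the factors $1-u_j$. For $0<t<1$, integration by parts gives
$$
\varphi_s(t)-\varphi_s(1)=(1-t)\int_0^s\frac{dx}{(1+x)(t+x)}
=(1-t)\Big[\frac{\varphi_s(t)}{1+s}+\int_0^s\frac{\varphi_x(t)}{(1+x)^2}\,dx\Big].
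$$
As $s\to\infty$ the left side tends to $-\log t$. Summing over the coordinates we
obtain
$$
\Phi_s=n\varphi_s(1)+\frac{\Psi_s}{1+s}+\int_0^s\frac{\Psi_x}{(1+x)^2}\,dx,
\qquad
H=\int_0^\infty\frac{\Psi_x}{(1+x)^2}\,dx .
$$
By Tonelli's theorem, \eqref{psimon} holds with $\Phi_s$ or $H$ in place of
$\Psi_s$. The endpoint $q=1$ is included by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_hr}]
The distributions $\mathcal D_n(\alpha)$, $\alpha>0$, form an exponential family
with natural statistic $-H$. Hence, for $1/n<q\leq1$,
$$
\frac{\partial}{\partial\alpha}\log P_\alpha(Q\leq q)
=E_\alpha H-E_\alpha(H\mid Q\leq q).
$$
By Proposition~\ref{prop_main} the right side is strictly decreasing in $q$.
Integration over $[\alpha_1,\alpha_2]$ shows that
$P_{\alpha_2}(Q\leq q)/P_{\alpha_1}(Q\leq q)$ is strictly decreasing in $q$.
By \eqref{green}, $P_\alpha(\hat\alpha>t)=P_\alpha(Q\leq(1+1/t)/n)$, and the
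theorem follows.
\end{proof}

\begin{rem}
For $n=3$, $\alpha_1=1$ and $\alpha_2=2$, the exact distributions in
\cite[Propositions 1 and 2]{nowak1} show that the ratio in Theorem~\ref{thm_hr}
equals $\frac59(4-3/t)$ for $t\geq2$, in agreement with the theorem.
\end{rem}

Next we show that the ratio of the lower tails need not be monotone.

\begin{thm}\label{thm_rh}
Let $0<\alpha_1<\alpha_2$. The relation
$\hat\alpha_1\leq_{\textup{rh}}\hat\alpha_2$, and therefore also
$\hat\alpha_1\leq_{\textup{lr}}\hat\alpha_2$, fails
\begin{enumerate}
\item if $n\geq3$ and $(n-2)\alpha_1<1/2$;
\item for all sufficiently large $n$, the bound depending on $\alpha_1$ and
$\alpha_2$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $P_i$ for $P_{\alpha_i}$. By \eqref{green}, the relation
$\hat\alpha_1\leq_{\textup{rh}}\hat\alpha_2$ means that
\begin{equation}\label{rh}
P_2(Q>q)/P_1(Q>q)\quad\textrm{is decreasing in } q\in(1/n,1).
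\end{equation}

(1) For $0<\varepsilon<1/6$ let
$I_\varepsilon=\{1/2-\varepsilon<Q\leq1/2+\varepsilon\}$. If \eqref{rh} holds,
then
$$
\frac{P_2(I_\varepsilon)}{P_1(I_\varepsilon)}
\geq\frac{P_2(Q>1/2-\varepsilon)}{P_1(Q>1/2-\varepsilon)}\geq P_2(Q>1/2)>0 .
$$
We shall see that in fact the left side tends to zero with $\varepsilon$.

Under $P_1$ the variables
$$
\xi=U_3+\dots+U_n\sim\mathcal B((n-2)\alpha_1,2\alpha_1),\qquad
\eta=\Big(\frac{U_1-U_2}{U_1+U_2}\Big)^2\sim\mathcal B(1/2,\alpha_1)
$$
are independent. Since $Q=\frac12(1-\xi)^2(1+\eta)+\sum_{i\geq3}U_i^2$, the
event $I_\varepsilon$ contains $\{\xi<\varepsilon,\ \eta<\varepsilon\}$. Thus
$P_1(I_\varepsilon)\geq c\,\varepsilon^{(n-2)\alpha_1+1/2}$ for some $c>0$, and
so $\varepsilon/P_1(I_\varepsilon)\to0$.

Fix $M>0$. On $\{H\leq M\}$ the density of $P_2$ is bounded, and $I_\varepsilon$
lies in a spherical shell of volume $O(\varepsilon)$ in the hyperplane
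$\sum_iu_i=1$. On $\{H>M\}$ we have $dP_2/dP_1\leq Ce^{-(\alpha_2-\alpha_1)M}$,
with $C$ independent of $M$. Therefore
$$
P_2(I_\varepsilon)\leq C_M\,\varepsilon+Ce^{-(\alpha_2-\alpha_1)M}P_1(I_\varepsilon).
$$
Divide by $P_1(I_\varepsilon)$, let $\varepsilon\to0$, and then let $M\to\infty$.

(2) We use the logarithmic form of Nagaev's theorem \cite{nagaev}; see also
Gantert, Ramanan and Rembart \cite{grr}. If $Z_1,Z_2,\dots$ are independent
copies of a nonnegative variable $Z$ with $\log P(Z>t)\sim-\kappa\sqrt t$ as
$t\to\infty$, where $\kappa>0$, then
$$
\lim_{n\to\infty}\frac1{\sqrt n}\log P\Big(\frac1n\sum_{i=1}^nZ_i>EZ+x\Big)
=-\kappa\sqrt x,\qquad x>0 .
$$
Take $\lambda=1/\alpha$ and $Z_i=X_i^2$, so that $EX_1=1$, $EZ=1+1/\alpha$ and
$\kappa=\alpha$. We have $nQ=\frac1n\sum_iZ_i/\bar X^2$. For each $\delta>0$ the
probability $P(|\bar X-1|>\delta)$ is exponentially small in $n$, hence
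negligible on the scale $\sqrt n$. Replacing $\bar X$ by $1\pm\delta$ and letting
$\delta\to0$, we obtain
$$
\lim_{n\to\infty}\frac1{\sqrt n}\log P_\alpha(nQ>1+v)=-\alpha\sqrt{v-1/\alpha},
\qquad v>1/\alpha .
$$
If \eqref{rh} held for infinitely many $n$, the function
$$
\alpha_1\sqrt{v-1/\alpha_1}-\alpha_2\sqrt{v-1/\alpha_2}
$$
would be decreasing on $(1/\alpha_1,\infty)$. But its derivative tends to
$+\infty$ as $v\downarrow1/\alpha_1$.
\end{proof}

Together with \cite[Corollary 2]{nowak1}, part (1) settles the question of the
monotone likelihood ratio on the full parameter space.

\begin{cor}
The distributions of $\hat\alpha$, $\alpha\in(0,\infty)$, have monotone
likelihood ratio if and only if $n=2$.
\end{cor}

Unlike the usual stochastic order, the hazard rate order survives selection in
favour of large values. In our setting this takes the following form.

\begin{cor}\label{cor_sel}
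Let $n\geq2$, and let $k$ be a bounded, nonnegative, decreasing function on
$[1/n,1]$ which is not zero almost everywhere. If $U$ has density proportional to
$k(Q(u))\prod_iu_i^{\alpha-1}$ on $\Delta_n$, then $Q(U)$ is stochastically
decreasing in $\alpha>0$.
\end{cor}

\begin{proof}
For $1/n<q\leq1$ the distribution function of $Q(U)$ is
$E_\alpha[k(Q);Q\leq q]/E_\alpha[k(Q)]$, where $E_\alpha$ refers to
$\mathcal D_n(\alpha)$. Its logarithmic derivative in $\alpha$ equals
$$
\frac{E_\alpha[Hk(Q)]}{E_\alpha[k(Q)]}
-\frac{E_\alpha[Hk(Q);Q\leq q]}{E_\alpha[k(Q);Q\leq q]},
$$
which is nonnegative by Proposition~\ref{prop_main} and Lemma~\ref{lem_weight}.
\end{proof}

\begin{rem}
Suppose that a sample is reported only if its coefficient of variation $S/\bar X$
is below an acceptance limit, that is, only if $\hat\alpha>t_0$ for a fixed
$t_0\geq1/(n-1)$. By Theorem~\ref{thm_hr}, the probability
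$p_\alpha(t)=P_\alpha(\hat\alpha>t\mid\hat\alpha>t_0)$ is strictly increasing in
$\alpha$ for each $t>t_0$. Thus one-sided conditional tests based on $\hat\alpha$
have monotone power. Moreover, for $0<\gamma<1$ the confidence set
$\{\alpha:\gamma/2\leq p_\alpha(\hat\alpha)\leq1-\gamma/2\}$, whose conditional
coverage is exactly $1-\gamma$, is always an interval (possibly empty).
\end{rem}

In population genetics $Q$ is the homozygosity. The Wright--Fisher diffusion with
$n$ alleles, symmetric mutation of rate $\theta>0$ and symmetric overdominant
selection of intensity $\sigma\geq0$ has stationary density proportional to
$e^{-\sigma Q}$ with respect to $\mathcal D_n(\theta/n)$. With infinitely many
alleles, the Poisson--Dirichlet distribution with parameter $\theta$ takes the
place of $\mathcal D_n(\theta/n)$; see Watterson \cite{watterson}. The limits
$\theta\to\infty$ and $\theta\to0$ of this model were studied by Joyce, Krone and
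Kurtz \cite{jkk} and by Feng \cite{feng}. We obtain a comparison between any two
mutation rates.

\begin{cor}
Fix $\sigma\geq0$. In the above model with $n\geq2$ alleles or with infinitely
many alleles, the stationary homozygosity is stochastically decreasing in
$\theta>0$.
\end{cor}

\begin{proof}
For finite $n$ use Corollary~\ref{cor_sel} with $k(x)=e^{-\sigma x}$. As
$n\to\infty$, the decreasing rearrangement of a $\mathcal D_n(\theta/n)$ vector
converges in distribution, in the product topology, to a Poisson--Dirichlet
sequence (Kingman \cite{kingman}). The function $Q$ is continuous on the set of
decreasing nonnegative sequences with sum at most one, because
$\sum_{i>m}u_i^2\leq1/m$ there. So the distributions of $Q$ weighted by
$e^{-\sigma Q}$ converge weakly, and $\leq_{\textup{st}}$ is closed under weak
limits.
\end{proof}

Finally, Proposition~\ref{prop_main} also covers the estimator $\tilde\alpha$
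which matches the moments of orders $1/2$ and $1$. It is defined by
$$
\frac{\Gamma(\tilde\alpha+1/2)}{\sqrt{\tilde\alpha}\,\Gamma(\tilde\alpha)}
=\frac{\frac1n\sum_i\sqrt{X_i}}{\sqrt{\bar X}} .
$$
The left side has limits $0$ and $1$ at the ends of $(0,\infty)$, and it is
strictly increasing because the digamma function is strictly concave.

\begin{prop}\label{prop_half}
For every $n\geq2$ the estimator $\tilde\alpha$ is increasing in $\alpha>0$ in
the hazard rate order.
\end{prop}

\begin{proof}
Let $W_i=\sqrt{X_i}/\sum_j\sqrt{X_j}$. The right side of the defining equation
is $(nQ(W))^{-1/2}$, so $\tilde\alpha$ is a strictly decreasing function of
$Q(W)$. Integrating out $\sum_j\sqrt{X_j}$ shows that $W$ has density
proportional to $Q^{-n\alpha}$ with respect to $\mathcal D_n(2\alpha)$. Hence
$$
\frac{\partial}{\partial\alpha}\log P(Q(W)\leq q)=EJ-E(J\mid Q(W)\leq q),
\qquad J=2H(W)+n\log Q(W).
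$$
For $q<q'$ apply Proposition~\ref{prop_main} with shape $2\alpha$, and then
Lemma~\ref{lem_weight} with $k(x)=x^{-n\alpha}\mathbf 1\{x\leq q'\}$ and
$w(x)=\mathbf 1\{x\leq q\}$. This shows that $E(H(W)\mid Q(W)\leq q)$ is
increasing in $q$. The same is obvious for $\log Q(W)$, and we conclude as in the
proof of Theorem~\ref{thm_hr}.
\end{proof}

\begin{prob}
Consider the estimator of $\alpha$ which matches the moments of orders $1$
and~$p$. By Theorem~\ref{thm_hr} and Proposition~\ref{prop_half} it is increasing
in the hazard rate order for $p=2$ and $p=1/2$. Is this true for every positive
$p\neq1$?
\end{prob}

\begin{thebibliography}{99}

\bibitem{akp}
M.~Arendarczyk, T.~J.~Kozubowski, A.~K.~Panorska,
\emph{The Greenwood statistic, stochastic dominance, clustering and heavy tails},
Scand. J. Statist. 49 (2022), 331--352.

\bibitem{bm}
N.~Balakrishnan, J.~Mi,
\emph{Order-preserving property of maximum likelihood estimator},
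J. Statist. Plann. Inference 98 (2001), 89--99.

\bibitem{cap}
P.~Cap\'era\`a,
\emph{Tail ordering and asymptotic efficiency of rank tests},
Ann. Statist. 16 (1988), 470--478.

\bibitem{feng}
S.~Feng,
\emph{Poisson--Dirichlet distribution with small mutation rate},
Stochastic Process. Appl. 119 (2009), 2082--2094.

\bibitem{grr}
N.~Gantert, K.~Ramanan, F.~Rembart,
\emph{Large deviations for weighted sums of stretched exponential random variables},
Electron. Commun. Probab. 19 (2014), no.~41.

\bibitem{jkp}
K.~Joag-Dev, S.~Kochar, F.~Proschan,
\emph{A general composition theorem and its applications to certain partial
orderings of distributions},
Statist. Probab. Lett. 22 (1995), 111--119.

\bibitem{jkk}
P.~Joyce, S.~M.~Krone, T.~G.~Kurtz,
\emph{When can one detect overdominant selection in the infinite-alleles model?},
Ann. Appl. Probab. 13 (2003), 181--212.

\bibitem{kingman}
J.~F.~C.~Kingman,
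\emph{Random discrete distributions},
J. Roy. Statist. Soc. Ser.~B 37 (1975), 1--22.

\bibitem{lao}
T.~Lando, I.~Arab, P.~E.~Oliveira,
\emph{Transform orders and stochastic monotonicity of statistical functionals},
arXiv:2112.02383 (2021).

\bibitem{mop}
A.~W.~Marshall, I.~Olkin, F.~Proschan,
\emph{Monotonicity of ratios of means and other applications of majorization},
in: Inequalities (O.~Shisha, ed.), Academic Press, New York, 1967, 177--190.

\bibitem{nagaev}
A.~V.~Nagaev,
\emph{Integral limit theorems taking large deviations into account when
Cram\'er's condition does not hold.~I},
Theory Probab. Appl. 14 (1969), 51--64.

\bibitem{nowak1}
P.~Nowak,
\emph{Some properties of the moment estimator of shape parameter for the gamma
distribution}, arXiv:1108.3585 (2011).

\bibitem{nowak2}
P.~Nowak,
\emph{Order preserving property of moment estimators},
arXiv:1108.3586 (2011).

\bibitem{pitman}
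J.~Pitman,
\emph{Random discrete distributions invariant under size-biased permutation},
Adv. in Appl. Probab. 28 (1996), 525--539.

\bibitem{prekopa}
A.~Pr\'ekopa,
\emph{On logarithmic concave measures and functions},
Acta Sci. Math. (Szeged) 34 (1973), 335--343.

\bibitem{royen}
T.~Royen,
\emph{The distribution of the square sum of Dirichlet random variables and a
table with quantiles of Greenwood's statistic}, arXiv:1008.4059 (2010).

\bibitem{ss}
M.~Shaked, J.~G.~Shanthikumar,
\emph{Stochastic Orders}, Springer, New York, 2007.

\bibitem{watterson}
G.~A.~Watterson,
\emph{Heterosis or neutrality?}, Genetics 85 (1977), 789--814.

\end{thebibliography}

\end{document}
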